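# The Exact Order of Quadrature Formulae in the Dual Solution of Nonsmooth Convex Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

The Fenchel dual of a convex optimal control problem with time-independent data is discretized by piecewise polynomials of degree $k$ and an interpolatory quadrature formula with $k$ nodes and positive weights. The costs are arbitrary finite convex functions. The constraints are given by compact convex sets and satisfy a Slater condition. If the optimal trajectories end in the interior of the state set, a composite formula of order $q$ and step $h$ gives the optimal value with error $O(h^{2q/(q+1)})$, and this exponent is exact in the worst case. With more nodes, or with exact integration, no order above $2k/(k+1)$ can be guaranteed. A single Gauss formula on the whole interval gives the error $O(k^{-2})$, without the condition on the end point.

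## INTRODUCTION

Conjugate duality turns a convex control problem with state constraints into an unconstrained maximization. The dual objective is an integral, which must be evaluated by quadrature. Outrata and Kříž [14, Sec. 3] used the rectangular rule, expected better formulae to give better results, and left their choice open. The usual error analysis does not settle this question, because it needs derivatives which the solutions do not have. Optimal controls may jump or chatter, and the multipliers of state constraints are measures.

Error estimates for dual Ritz methods were obtained by Hager [6] and by Hager and Ianculescu [8] under regularity hypotheses on the solution. Smoothness and coercivity also underlie the estimates for Euler, Runge–Kutta and Gauss collocation schemes in [5], [7], [9]. Another approach places knots at the junction times [16]. Without regularity of the controls, order one is known for Euler's method under state constraints [1], and order two for linear systems without state constraints [17]. Several of these works admit nonlinear systems, which we do not. For general nonsmooth convex problems with state or mixed constraints, however, we know of no estimate of order greater than one.

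We determine the worst-case order of the optimal value for the class of problems described in Sec. 1. It equals $1$ for the rectangular rule, $4/3$ for the midpoint rule and $4k/(2k+1)$ for the composite $k$-point Gauss rule (Secs. 2 and 3). One Gauss formula on the whole interval attains order two in the number of nodes, which is best possible (Sec. 4). Nothing is assumed about the order of the state constraints, the contact set, strict convexity or uniqueness. The same method gives the order $2k/(2k+1)$ for Gauss collocation applied to maximal monotone evolution equations (Sec. 5).

The proofs average a solution in time. Convex constraints survive every averaging with nonnegative weights, so the task is to find weights which also turn the continuous dynamics into the discrete one. For composite formulae we obtain them by applying the numerical scheme itself to the transport equation, starting from a density so wide that it stays positive. Estimating schemes by averaging goes back to Kuznetsov [12] and, in combination with convexity, to Krylov [11]. The exponent $q/(q+1)$ is familiar from the linear theory of difference schemes with rough data [2].

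We use the following notation: $|\cdot|$ is the Euclidean or Hilbert norm, $\|\cdot\|_r$ is the $L_r$ norm, $A^\top$ is the transpose of $A$, $\mathbf 1=(1,\dots,1)^\top$, and $\mathrm i$ is the imaginary unit. The letters $C,c$ denote positive constants independent of the discretization parameter ($h$, or $k$ in Sec. 4).

## 1. PROBLEM FORMULATION

We consider the following problem.

Basic problem (BP):

$$\varphi(x(T))+\int_0^T\psi(x(t),u(t))\,dt\to\inf$$

subject to

$$\dot x=Ax+Bu,\quad x(0)=x_0,\quad (x(t),u(t))\in Z\ \text{ a.e.},\quad x(T)\in X_T .$$

Here $A,B$ are constant matrices and $Z\subset R^n\times R^l$. The *state set* $X$ is the projection of $Z$ on $R^n$. The assumptions are:

(i) $Z$ and $X_T$ are convex and compact, and $\varphi,\psi$ are finite convex functions.

(ii) There is $\varepsilon>0$ such that for each $e\in R^n$ with $|e|\le\varepsilon$ some solution of the system equation with $x(0)=x_0$ satisfies $x(T)+e\in X_T$ and, for almost all $t$, $(x(t)+z,u(t))\in Z$ whenever $|z|\le\varepsilon$.

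(iii) Every optimal trajectory ends in the interior of $X$.

Assumptions (i) and (ii) are always in force, and (iii) only where stated. Condition (ii) follows from the usual Slater condition, and it also admits a fixed terminal state. By weak compactness the optimal value $\mu$ is attained. Put

$$\Psi(a,b)=\max_{(x,u)\in Z}[\langle x,a\rangle+\langle u,b\rangle-\psi(x,u)],\qquad \Phi(a)=\max_{x\in X_T}[\langle x,a\rangle-\varphi(x)].\tag{1}$$

After the substitution $p^*=(-\dot\lambda-A^\top\lambda,\lambda(T))$, the dual problem (33) of [14] is to maximize

$$D(\lambda)=-\langle\lambda(0),x_0\rangle-\int_0^T\Psi(\dot\lambda+A^\top\lambda,B^\top\lambda)\,dt-\Phi(-\lambda(T)).\tag{2}$$

Integration by parts gives $D(\lambda)\le\mu$.

**Discretization.** Take a quadrature formula on $[0,1]$ with distinct nodes $c_1,\dots,c_k$ and weights $b_\nu>0$. Let its order be $q\ge k$, which means that it is exact for polynomials of degree less than $q$ and not for degree $q$.

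Divide $[0,T]$ into $N$ cells of length $h=T/N$. For $\alpha=(j,\nu)$, $0\le j<N$, put $t_\alpha=(j+c_\nu)h$ and $w_\alpha=hb_\nu$. Let $\mathcal P$ be the space of continuous functions which are polynomials of degree at most $k$ on each cell. We write $\lambda_\alpha,\dot\lambda_\alpha$ for the values at $t_\alpha$, taken from cell $j$.

Replacing the integral in (2) by the sum with weights $w_\alpha$ defines $D_h$. The quantity to be studied is

$$\mu_h=\sup\{D_h(\lambda)\mid\lambda\in\mathcal P\}.$$

Let $M=(m_{\nu\nu'})$, where $m_{\nu\nu'}$ is the integral over $[0,c_\nu]$ of the $\nu'$-th Lagrange polynomial. For $\alpha=(j,\nu)$ and $\beta=(j',\nu')$, let $\theta_{\alpha\beta}$ equal $1$ if $j'<j$, $m_{\nu\nu'}/b_{\nu'}$ if $j'=j$, and $0$ if $j'>j$. Every $\lambda\in\mathcal P$ satisfies

$$\lambda_\alpha=\lambda(0)+\sum_\beta\theta_{\alpha\beta}w_\beta\dot\lambda_\beta,\qquad\lambda(T)=\lambda(0)+\sum_\beta w_\beta\dot\lambda_\beta .$$

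Put $\hat\theta_{\alpha\beta}=1-\theta_{\beta\alpha}$. This array has the same form as $\theta$, with another matrix $\hat M$ (the adjoint scheme, cf. [7]). For a function $v$ on the nodes define

$$(Iv)_\alpha=\sum_\beta\hat\theta_{\alpha\beta}w_\beta v_\beta,\qquad \int v=\sum_\beta w_\beta v_\beta .$$

If $\xi=\xi_0+Iv$ and $\xi_T=\xi_0+\int v$, substitution gives

$$\sum_\alpha w_\alpha\big(\langle\xi_\alpha,\dot\lambda_\alpha\rangle+\langle v_\alpha,\lambda_\alpha\rangle\big)=\langle\xi_T,\lambda(T)\rangle-\langle\xi_0,\lambda(0)\rangle\qquad(\lambda\in\mathcal P).\tag{3}$$

The Gauss formula integrates the derivative of a product of two elements of $\mathcal P$ exactly, so for it $\hat\theta=\theta$.

For functions on $[0,T]$ we write $(Iv)(t)=\int_0^tv$ and $\int v=\int_0^Tv$, so that both settings can be treated together. A *triple* $y=(x,u,x_T)$ consists of a point $x_T\in X_T$ and a measurable function $(x,u)$ with values in $Z$. It is *continuous* if $(x,u)$ is defined on $[0,T]$, and *discrete* if it is defined on the nodes. With $v=Ax+Bu$, its cost and its *defects* are

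$$J(y)=\varphi(x_T)+\int\psi(x,u),\qquad d=x-x_0-Iv,\qquad d_T=x_T-x_0-\int v .$$

A triple is *admissible* if both defects vanish. By (i), $v$ is uniformly bounded and $J$ is Lipschitz in the norm $\|y\|_1=\int(|x|+|u|)+|x_T|$.

**Lemma 1.1.** The value $\mu_h$ is the least cost of an admissible discrete triple ($+\infty$ if there is none).

Proof. By (1) and (3),

$$D_h(\lambda)=\min_y\Big[J(y)-\sum_\alpha w_\alpha\langle d_\alpha,\dot\lambda_\alpha\rangle+\langle d_T,\lambda(T)\rangle\Big],$$

where $y$ runs through the compact convex set of discrete triples. The vectors $\dot\lambda_\alpha,\lambda(T)$ are arbitrary, so the assertion follows from the minimax theorem. □

**Remark.** If $\lambda$ maximizes $D_h$, every optimal discrete triple therefore attains the maxima (1) which occur in $D_h(\lambda)$. This is how the control is recovered in [14].

A *coupling* is a family of probability densities $p_\alpha$ on $[0,T]$ with $\sum w_\alpha p_\alpha\equiv1$. Its *kernel* with respect to $\vartheta\in\{\theta,\hat\theta\}$ is

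$$K_\alpha(s)=\sum_\beta\vartheta_{\alpha\beta}w_\beta p_\beta(s)-\int_s^Tp_\alpha .\tag{4}$$

Let $p$ have kernel $K$ with respect to $\theta$, and let $\hat p$ have kernel $\hat K$ with respect to $\hat\theta$. The *transfer* of a continuous or a discrete triple keeps $x_T$ and is given, respectively, by

$$(x_\alpha,u_\alpha)=\int_0^T\hat p_\alpha(s)(x(s),u(s))\,ds,\qquad (x(s),u(s))=\sum_\alpha w_\alpha p_\alpha(s)(x_\alpha,u_\alpha).$$

**Lemma 1.2.** The transfer of a triple $y$ is a triple with the same $d_T$ and with cost at most $J(y)$. If $y$ has $d=0$ and velocity $v$, the transfer has the defect

$$d_\alpha=-\int_0^T\hat K_\alpha(s)v(s)\,ds,\qquad\text{respectively}\qquad d(s)=-\sum_\alpha w_\alpha K_\alpha(s)v_\alpha .\tag{5}$$

Proof. Both operations form convex combinations and preserve integrals. The first assertion thus follows from the convexity of $Z$ and Jensen's inequality. For a continuous triple with $d=0$,

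$$\int_0^T\hat p_\alpha x=x_0+\int_0^T v(s)\Big(\int_s^T\hat p_\alpha\Big)ds,$$

which gives the first formula. For a discrete one, the transfer satisfies

$$x(s)=x_0+\sum_\alpha w_\alpha v_\alpha\Big(1-\sum_\beta\theta_{\alpha\beta}w_\beta p_\beta(s)\Big),\qquad \int_0^sv=\sum_\alpha w_\alpha v_\alpha\Big(1-\int_s^Tp_\alpha\Big),$$

which gives the second. □

**Lemma 1.3.** For every continuous triple $y$ there is an admissible triple $y'$ with

$$\|y'-y\|_\infty\le C(\|d\|_\infty+|d_T|).$$

The same holds for discrete triples, from some member of a sequence of discretizations on, provided that

(a) the equation $z-IAz=g$ is solvable for every $g$, with $\|z\|_\infty\le C\|g\|_\infty$;

(b) there are couplings $\hat p$ with $\max_\alpha\|\hat K_\alpha\|_1\to0$.

Proof. In the continuous setting (a) holds by Gronwall's inequality. For $|e|\le\varepsilon$, assumption (ii) gives a triple with defects $(0,e)$ whose component $x$ can be changed by $\varepsilon$ without leaving $Z$. Its transfer has the same property and has defects $(o(1),e)$, uniformly in $e$.

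Let $\|g\|_\infty\le\varepsilon'$, where $\varepsilon'<\varepsilon/2$ is small and fixed. By (a), we can add to $x$ a function $z$ with $\|z\|_\infty\le\varepsilon$ and $|\int Az|\le\varepsilon/2$ so that the first defect becomes $g$. The terminal defects of all triples with $d=g$ therefore form a convex set which comes within $\varepsilon/2$ of each point of the $\varepsilon$-ball. By separation, this set contains the open ball of radius $\varepsilon/2$. Hence every pair of defects of norm at most $\varepsilon'$ occurs.

Now let $\eta=\|d\|_\infty+|d_T|>0$. Choose $y^*$ with defects $-(\varepsilon'/\eta)(d,d_T)$ and take $y'=(\varepsilon'y+\eta y^*)/(\varepsilon'+\eta)$. □

## 2. COMPOSITE FORMULAE

In this section the formula is fixed and $h\to0$.

**Theorem 2.1.** Under (i)–(iii), for all sufficiently small $h$,

$$|\mu_h-\mu|\le C\,h^{2q/(q+1)} .$$

We first recall the stability function of the scheme. Put $S(z)=(1-zM)^{-1}\mathbf 1$ and $R(z)=1+zb^\top S(z)$. Let $\Omega(t)=\prod(t-c_\nu)$ and $f_z=\sum_{j=0}^kz^{k-j}\Omega^{(j)}$. Then $f_z'-zf_z=-z^{k+1}\Omega$ and $f_z(0)=k!+O(z)$. Hence $f_z/f_z(0)$ takes the values $S_\nu(z)$ at the nodes and $R(z)$ at $1$, and

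$$R(z)-e^z=-\frac{z^{k+1}}{f_z(0)}\int_0^1e^{z(1-t)}\Omega(t)\,dt=\kappa z^{q+1}(1+O(z)),\qquad\kappa\ne0 .\tag{6}$$

The last step holds because $\int_0^1t^j\Omega\,dt$ vanishes for $j<q-k$ and not for $j=q-k$.

Let $\hat R$ be defined in the same way from $\hat M$. Identity (3) on one cell of length one, with $v=z\xi$ and $\dot\lambda=-z\lambda$ at the nodes, gives $\hat R(z)R(-z)=1$. So $\hat R(z)=e^z+O(z^{q+1})$ as well.

For a constant $L\ge1$ to be chosen, put

$$\delta=LhN^{1/(q+1)}=LTN^{-q/(q+1)},\qquad\omega(t)=(1+|t|/\delta)^{-1}.$$

The proof of the theorem rests on three lemmas.

**Lemma 2.1.** There are $L,c,C$, depending only on the formula, with the following property. For every $N$ and $\vartheta\in\{\theta,\hat\theta\}$ there are probability densities $\rho_0,\rho_\alpha,\rho_T$ on the real line, $\rho_0$ even, which satisfy

$$c\,\omega(s-t)^4\le\delta\rho(s)\le C\,\omega(s-t)^4\tag{7}$$

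with $t=0,t_\alpha,T$, respectively. Their tails $\Gamma(s)=\int_s^\infty\rho$ satisfy

$$\Gamma_\alpha=\Gamma_0+\sum_\beta\vartheta_{\alpha\beta}w_\beta\rho_\beta,\qquad\Gamma_T=\Gamma_0+\sum_\beta w_\beta\rho_\beta .\tag{8}$$

Proof. We treat $\theta$; for $\hat\theta$, replace $M$ by $\hat M$. Fix an even Schwartz probability density $\eta$ whose Fourier transform $\mathcal F\eta$ is supported in $[-1,1]$. A normalized square of a real even Schwartz function with spectrum in $[-\frac12,\frac12]$ will do. Put $g(s)=\frac32(1+|s|)^{-4}$ and $\rho=\eta*g$. Then $g*g\le Cg$ and $cg\le\rho\le Cg$.

Let $m$ be holomorphic in $|\xi|<2$ with $|m-1|\le\epsilon$ there. By Cauchy's estimates and four integrations by parts, $|\mathcal F^{-1}((m-1)\mathcal F\eta)|\le C\epsilon g$. Convolution with $g$ yields

$$|\mathcal F^{-1}(m\mathcal F\rho)-\rho|\le C\epsilon\rho .\tag{9}$$

Let $\partial=d/ds$ and define, by Fourier multipliers,

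$$\rho_0(s)=\delta^{-1}\rho(s/\delta),\qquad\rho_{(j,\nu)}=S_\nu(-h\partial)R(-h\partial)^j\rho_0,\qquad\rho_T=R(-h\partial)^N\rho_0 .$$

After translation by $-jh$ and rescaling by $\delta$, the function $\rho_{(j,\nu)}$ becomes $\mathcal F^{-1}(m\mathcal F\rho)$ with

$$m(\xi)=S_\nu(z)\big(e^{-z}R(z)\big)^j,\qquad z=-\mathrm i\xi h/\delta .$$

For $|\xi|<2$ we have $|z|\le2/L$ and $j|z|^{q+1}\le(2/L)^{q+1}$. By (6), $|m-1|\le C/L$ for large $L$. The same applies to $\rho_T$. Fix $L$ so that the factor $C\epsilon$ in (9) is at most $1/2$. The functions are real and have integral $m(0)=1$, so they are densities and satisfy (7).

Finally, the identities $S=\mathbf 1+zMS$ and $R=1+zb^\top S$ give

$$\rho_\alpha=\rho_0-\sum_\beta\theta_{\alpha\beta}w_\beta\rho_\beta',\qquad \rho_T=\rho_0-\sum_\beta w_\beta\rho_\beta' .$$

Integration over $[s,\infty)$ gives (8). □

**Lemma 2.2.** For large $N$ and $\vartheta\in\{\theta,\hat\theta\}$ there is a coupling whose kernel satisfies

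$$|K_\alpha(s)|\le C\big[\omega(t_\alpha)^2\omega(s)^2+\omega(T-t_\alpha)^2\omega(T-s)^2\big].\tag{10}$$

Proof. We return to $[0,T]$ the mass of $\rho_\alpha$ which lies outside it. First translate all the densities by a number $s_0\in[-\delta,\delta]$. This preserves (8), and also (7) with other constants. Put

$$e_\alpha^-=\int_{-\infty}^0\rho_\alpha,\quad e^+_\alpha=\int_T^\infty\rho_\alpha,\quad f^-=\Gamma_0,\quad f^+=1-\Gamma_T,\quad\ell^\pm=\int_0^Tf^\pm .$$

By (8), $\sum w_\alpha\rho_\alpha=1-f^--f^+$. Integration over $[0,T]$ gives $\sum w_\alpha(e_\alpha^-+e_\alpha^+)=\ell^-+\ell^+$. Since $\rho_0$ has mean $s_0$, integration over $(-\infty,0]$ gives

$$\ell^--\sum_\alpha w_\alpha e^-_\alpha=s_0-\int_T^\infty f^-+\int_{-\infty}^0f^+=s_0+O(\delta^3).$$

By continuity we can choose $s_0$ so that this vanishes. Then $\sum w_\alpha e_\alpha^\pm=\ell^\pm$ for both signs, and

$$p_\alpha=\rho_\alpha+e^-_\alpha f^-/\ell^-+e^+_\alpha f^+/\ell^+\quad\text{on }[0,T]$$

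is a coupling. In its kernel (4) the terms $\Gamma_\alpha$ cancel by (8), leaving

$$K_\alpha(s)=-\frac1{\ell^-}\Big[f^-(s)\sum_\beta(1-\vartheta_{\alpha\beta})w_\beta e^-_\beta+e_\alpha^-\int_s^Tf^-\Big]+\frac1{\ell^+}\Big[f^+(s)\sum_\beta\vartheta_{\alpha\beta}w_\beta e^+_\beta+e_\alpha^+\int_0^sf^+\Big].$$

By (7) we have $\ell^-\ge c\delta$, $f^-(s)\le C\omega(s)^3$ and $e_\beta^-\le C\omega(t_\beta)^3$. The first sum involves only nodes with $t_\beta\ge t_\alpha-h$, so its modulus is at most $C\delta\omega(t_\alpha)^2$. Also $\int_s^Tf^-\le C\delta\omega(s)^2$. This gives the first term of (10), and the second follows symmetrically. □

Use these couplings for the two transfers. By (5) and (10), the transfer of an admissible triple has $d_T=0$ and

$$|d(t)|\le C\delta\,[\omega(t)^2+\omega(T-t)^2].\tag{11}$$

Condition (b) of Lemma 1.3 follows from (10). Condition (a) follows from the discrete Gronwall inequality, since $I$ is block triangular with entries $O(h)$.

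**Lemma 2.3.** Let $\eta>0$, and let $y$ be an admissible continuous or discrete triple such that $X$ contains the balls of radius $2\eta$ about $x_0$ and $x_T$. For small $h$, its transfer $\bar y$ satisfies $\|y'-\bar y\|_1\le C\delta^2$ for some admissible $y'$. The constant and the bound on $h$ depend on $\eta$ but not on $y$.

Proof. By (11) and the boundedness of the velocities,

$$|\bar x(t)-x_0|\le C(t+\delta),\qquad|\bar x(t)-x_T|\le C(T-t+\delta).$$

So there is a fixed $t_0>0$ such that $X$ contains the $\eta$-ball about $\bar x(t)$ whenever $t\notin[t_0,T-t_0]$.

At each such $t$ with $d(t)\ne0$, take the point of $Z$ of least norm whose first component is $\bar x-\eta d/|d|$. Combine it, with weight $|d|/\eta$, with $(\bar x,\bar u)$. The result lies in $Z$, has first component $\bar x-d$, and is within $C|d|$ of $(\bar x,\bar u)$. At all other times leave $\bar y$ unchanged.

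By (11), the new triple differs from $\bar y$ by at most $C\|d\|_1\le C\delta^2$ in $\|\cdot\|_1$. Hence $Iv$ and $\int v$ change by $O(\delta^2)$ uniformly. Outside $[t_0,T-t_0]$ the old defect has been subtracted, and inside it is $O(\delta^3)$. Both new defects are thus uniformly $O(\delta^2)$, and Lemma 1.3 applies. □

Proof of Theorem 2.1. By (ii), $x_0\in\operatorname{int}X$. Applying Lemmas 1.2, 2.3 and 1.1 to a solution of BP, we get $\mu_h\le\mu+C\delta^2$.

Next let $y_h$ be an optimal discrete triple. By (11) and Lemma 1.3, its transfer is within $O(\delta)$ of an admissible continuous triple of cost at most $\mu+O(\delta)$. By weak compactness and lower semicontinuity, the terminal state of $y_h$ approaches the set of optimal terminal states of BP. This set is compact and lies in $\operatorname{int}X$ by (iii). So Lemma 2.3 applies to $y_h$ with a fixed $\eta$, and gives $\mu\le\mu_h+C\delta^2$. □

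**Example.** Assumption (iii) cannot be omitted. Let $0<a<1$ and $T=1$. Minimize $\int_0^1(u^1-u^2)\,dt$ subject to

$$\dot x=u^1\in[-1,0],\quad x(0)=1,\quad 0\le x\le2,\quad0\le u^2\le x^a,\quad X_T=[0,2].$$

The trajectory $x\equiv1$ verifies (ii). Every trajectory has the form $x=1-t+z(t)$ with $z\ge0$ nondecreasing. Then $x^a\le(1-t)^a+a(1-t)^{a-1}z(1)$, so $x=1-t$ is optimal.

For a Gauss formula the nodal values of this solution form an admissible discrete triple. The even derivatives of $(1-t)^a$ are negative, so the formula overestimates its integral on every cell, and on the last cell by $ch^{1+a}$. Thus $\mu-\mu_h\ge ch^{1+a}$, where $a$ is arbitrarily small.

## 3. EXACTNESS OF THE ORDER

We keep the space $\mathcal P$ of degree $k$ and now allow two ways of evaluating the integral in (2):

(A) a formula with $k$ nodes and of order $q$, as above;

(B) a formula with more than $k$ nodes and positive weights of sum one, or exact integration. In this case we put $q=k$ and $\kappa=1$.

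Denote the composite rule by $Q_h$ and its part on cell $j$ by $Q^j$.

**Theorem 3.1.** Fix a rule of type (A) or (B) and a positive function $\epsilon(h)$ tending to zero with $h$. There is a BP with $T=1$ and $\dot x=u\in R^3$, satisfying (i)–(iii), such that

$$\mu-\mu_h\ge\epsilon(h)\,h^{2q/(q+1)}$$

for infinitely many $h=1/N$.

The dual arc in this problem will contain oscillations which the scheme cannot follow. We first examine one of them. Let $W\subset[0,1]$ be a closed interval containing $[a,b]$ in its interior, $a<b$. Let $V\subset W\setminus[a,b]$ consist of two nondegenerate closed intervals, one on each side of $[a,b]$. Fix a smooth nondecreasing $\chi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. In this section put

$$\sigma=(h/|\kappa|)^{1/(q+1)},\qquad\delta=h/\sigma,\qquad\chi(t)=\chi_0\Big(\frac{t-a}\delta\Big)\chi_0\Big(\frac{b-t}\delta\Big),$$

$$\bar\zeta=\delta\chi e^{\mathrm it/\delta},\qquad g=\delta\dot{\bar\zeta}-\mathrm i\bar\zeta=\delta^2\dot\chi e^{\mathrm it/\delta}.\tag{12}$$

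For small $h$, the quantities $\|\dot{\bar\zeta}\|_\infty$, $\|\dot g\|_\infty$ and $\|\ddot g\|_1$ are bounded in terms of $\chi_0$ alone.

**Lemma 3.1.** For small $h$, every complex-valued $\zeta\in\mathcal P$ satisfies

$$E:=Q_h(1_W|r|)+Q_h(1_V|\zeta|)\ge c\delta^2,\qquad\text{where } r=\delta\dot\zeta-\mathrm i\zeta-g .$$

Proof. Suppose that $E=o(\delta^2)$ along a sequence $h\to0$. In case (B) select $k$ of the nodes, or any $k$ points if the integration is exact, and let $M,R$ refer to interpolation at them. The first equality in (6) then gives $R(z)=e^z+O(z^{k+1})$. In both cases, the values of a polynomial $f$ of degree at most $k$ at the $k$ nodes of cell $j$ are bounded by $Ch^{-1}Q^j|f|$.

On cell $j$ consider the polynomial $\tilde r=\delta\dot\zeta-\mathrm i\zeta-g(jh)$. It equals $r$ except on $O(1/\sigma)$ cells, where the difference is $O(h)$. Solving the nodal equations $h\dot\zeta=\mathrm i\sigma\zeta+\sigma(g(jh)+\tilde r)$ gives

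$$\zeta((j+1)h)=R(\mathrm i\sigma)\zeta(jh)+\sigma(1+O(\sigma))g(jh)+O(\delta^{-1}Q^j|\tilde r|).$$

Put $z_j=\delta^{-1}e^{-\mathrm ij\sigma}\zeta(jh)$ and $\varrho=e^{-\mathrm i\sigma}R(\mathrm i\sigma)=1+O(h)$. On the cells contained in $W$,

$$z_{j+1}=\varrho z_j+h\dot\chi(jh)+e_j,\qquad\sum_j|e_j|\le C(\sigma+E/\delta^2)\to0 .\tag{13}$$

On a cell contained in $V$, the nodal equations give $h|\zeta(jh)|\le CQ^j(|\zeta|+|r|)$. Hence there are cells $j'$ and $j''$, in the left and right part of $V$, with $|z_{j'}|+|z_{j''}|\le CE/\delta\to0$.

The terms $h\dot\chi(jh)$ vanish except within $\delta$ of $a$ and of $b$. There they have constant sign, and their sums tend to $1$ and $-1$, respectively. The powers $\varrho^j$ with $|j|\le1/h$ are bounded. With $j_a=\lfloor a/h\rfloor$ and $j_b=\lfloor b/h\rfloor$, (13) therefore yields

$$z_j=\varrho^{\,j-j_a}+o(1)\quad\text{uniformly for }a+2\delta\le jh\le b-2\delta,\tag{14}$$

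$$z_{j''}=\varrho^{\,j''-j_a}-\varrho^{\,j''-j_b}+o(1).\tag{15}$$

In case (A), (6) gives $\varrho=1+\beta h+o(h)$ with $|\beta|=1$. Then (15) implies $e^{\beta(b-a)}=1$, which is impossible for $0<b-a\le1$.

In case (B), $Q^j|\cdot|$ is a norm on polynomials of degree at most $k$. On the cells in (14) we have $g=0$, so $\zeta=\mathrm i\sum_{m=0}^k(-\mathrm i\delta)^mr^{(m)}$. Equivalence of norms gives $h|\zeta(jh)|\le C\sigma^{-k}Q^j|r|$, while $|\zeta(jh)|\ge c\delta$ by (14). Summing, we get $E\ge c\sigma^k\delta=c\delta^2$, again a contradiction. □

Proof of Theorem 3.1. We construct the dual integrand first. For $j\ge1$ take $W_j=[4^{-j},2\cdot4^{-j}]$, with $[a_j,b_j]$ and $V_j$ as above. For small steps $h_j=1/N_j$, to be chosen last, let $\delta_j,\bar\zeta_j,g_j$ be given by (12). The sum $\bar\zeta=\sum\bar\zeta_j$ satisfies $|\bar\zeta|+|\dot{\bar\zeta}|\le C_0$, with $C_0$ independent of the steps.

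Choose smooth functions $k_j,l_j\ge0$, also independent of the steps, which vanish on $W_j$ and on $V_j$, respectively. Let them equal $C_0$ outside small neighbourhoods of these sets. The neighbourhoods are to miss all other windows $W_i$, and that of $V_j$ is also to miss $[a_j,b_j]$. Define $\gamma_j$ by

$$\gamma_j''=|g_j''|+|k_j''|+|l_j''|,\qquad\gamma_j(0)=\gamma_j(1)=0 .$$

For $\tau$ real and $\zeta,\dot\zeta$ complex put

$$F_j(\tau,\zeta,\dot\zeta)=\gamma_j(\tau)+\max\big\{0,\ |\delta_j\dot\zeta-\mathrm i\zeta-g_j(\tau)|-k_j(\tau),\ |\zeta|-l_j(\tau)\big\}.$$

Writing each modulus as a maximum of linear forms shows that $F_j$ is convex. It vanishes at the origin and has a Lipschitz constant $L_j$ independent of $h_j$.

Put $\epsilon_j=2^{-j}/L_j$. Choose $C_1$ so that $\|\dot\tau\|_1\le C_1Q_h|\dot\tau|$ on $\mathcal P$, which is possible because there are at least $k$ nodes. For $\lambda=(\tau,\zeta)\in R^3$ define

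$$F(\dot\lambda,\lambda)=C_1|\dot\tau-1|+\sum_j\epsilon_jF_j(\tau,\zeta,\dot\zeta),\qquad G=\sum_j\epsilon_j\gamma_j .$$

The function $F$ is convex, with Lipschitz constant $C_2=C_1+1$. Along the arc $\bar\lambda(t)=(t,\bar\zeta(t))$ all the maxima vanish, so $F=G(t)$ there.

Let $\mathcal B$ be a closed ball containing all values of $(\dot{\bar\lambda},\bar\lambda)$. Define BP by $x_0=0$, $\varphi(x)=-x^1$ and

$$\psi(x,u)=\max_{(a,b)\in\mathcal B}[\langle x,a\rangle+\langle u,b\rangle-F(a,b)],$$

$$Z=\{|x|\le C_2+1,\ |u|\le C_2\},\qquad X_T=\{|x|\le C_2\}.$$

Assumptions (i)–(iii) hold, with $x\equiv0$ in (ii). By the definition of $\psi$ we have $\Psi\le F$ on $\mathcal B$. Since $Z$ contains all subgradients of $F$, we have $\Psi\ge F$ everywhere. Also $\Phi(-\lambda)=C_2|\lambda-(1,0)|$. Hence

$$\mu\ge D(\bar\lambda)=-\int_0^1G .$$

Now let $\lambda\in\mathcal P$. Then $\|\tau-t\|_\infty\le|\tau(1)-1|+C_1Q_h|\dot\tau-1|$, and $\sum\epsilon_iF_i$ has Lipschitz constant at most one. For $h=h_j$, Lemma 3.1 gives

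$$-D_h(\lambda)\ge Q_h\Big(\sum_i\epsilon_iF_i(t,\zeta,\dot\zeta)\Big)\ge Q_hG+c_jh^{2q/(q+1)},$$

with $c_j>0$ independent of all the steps.

The function $G$ is convex, and we may enlarge the $L_j$ so that $|G'|\le1$. Replacing $G$ by its piecewise linear interpolant then changes $Q_hG$ and $\int G$ by at most $2h^2$. The interpolant is integrated exactly, because $G(0)=G(1)$. Consequently

$$\mu-\mu_{h_j}\ge c_jh_j^{2q/(q+1)}-4h_j^2 .$$

It remains to take $h_j\to0$ so small that $\epsilon(h_j)+4h_j^{2/(q+1)}\le c_j$. □

A formula with $k$ nodes has order at most $2k$, with equality only for the Gauss formula. Theorems 2.1 and 3.1 therefore give the following.

**Corollary 3.1.1.** For fixed degree $k$, the greatest order which a rule of type (A) or (B) guarantees on all problems satisfying (i)–(iii) is $4k/(2k+1)$. Only the $k$-point Gauss formula attains it. Exact integration guarantees at most $2k/(k+1)$.

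## 4. ONE GAUSS FORMULA ON THE WHOLE INTERVAL

We now take $N=1$ and let the number of Gauss nodes grow. Write $\mu^{(k)}$ for the resulting value.

**Theorem 4.1.** Under (i) and (ii) alone, for all sufficiently large $k$,

$$|\mu^{(k)}-\mu|\le Ck^{-2}.$$

Since $\hat\theta=\theta$, one coupling serves for both transfers. We obtain it from the classical averaging over circles on the sphere.

**Lemma 4.1.** For $k\ge2$ there is a coupling with

$$\max_\alpha\|K_\alpha\|_1+\max_s\sum_\alpha w_\alpha|K_\alpha(s)|\le Ck^{-2}.$$

Proof. Rescale the time interval to $[-1,1]$, and let $P_j$ be the Legendre polynomials. On the unit sphere take a point of height $t$ and the circle of spherical radius $\phi$ about it. Let $H_t$ be the height of a uniformly distributed point of this circle. By the addition theorem, $\mathsf E\,P_j(H_t)=P_j(t)P_j(\cos\phi)$.

Let $m=\lfloor k/2\rfloor$ and let $z_m$ be the largest zero of $P_m$. Then $1-z_m=O(m^{-2})$ [15, Sec. 6.21]. Make $\cos\phi$ random, with density $f(z)$ proportional to $(P_m(z)/(z-z_m))^2$. By orthogonality $\mathsf E\cos\phi=z_m$, so $\mathsf E\,\phi^2\le Ck^{-2}$. As $\deg f\le k-2$, comparison of moments shows that $H_t$ now has the density

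$$p(t,s)=\sum_{j\le k-2}\Big(j+\frac12\Big)\Big(\int_{-1}^1fP_j\Big)P_j(t)P_j(s).$$

This polynomial is thus nonnegative and symmetric. The quadrature is exact on it, so $p_\alpha=p(t_\alpha,\cdot)$ is a coupling. Its kernel is $K_\alpha(s)=K(t_\alpha,s)$, where

$$K(t,s)=\int_{-1}^tp(t',s)\,dt'-\int_s^1p(t,s')\,ds'=1-\mathsf P(H_s\ge t)-\mathsf P(H_t\ge s).$$

Let $K^\phi$ denote the last expression for fixed $\phi$. We claim that $\int|K^\phi(t,s)|\,ds\le2\phi^2$. Write $t=\cos a$ and $s=\cos b$. Always $|K^\phi|\le1$, and $K^\phi=0$ if $|a-b|>\phi$.

If $\phi\ge\min(a,\pi-a)$, the remaining values of $b$ lie within $2\phi$ of one pole. The corresponding values of $s$ have measure at most $2\phi^2$, and the claim follows.

Let $\phi<\min(a,\pi-a)$ and $|a-b|<\phi$. Consider the spherical triangle with sides $a,b,\phi$. Let $\gamma$ be its angle opposite to $\phi$, and let $\gamma_1,\gamma_2$ be the other two. The two probabilities are $\gamma_1/\pi$ and $\gamma_2/\pi$. In every spherical triangle $|\pi-\gamma_1-\gamma_2|\le\gamma$, so $|K^\phi|\le\gamma/\pi$.

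By the cosine rule $\gamma$ is acute, since $\cos\phi>|\cos a|$. By the sine rule $\sin\gamma\le\sin\phi/\sin a$. Hence $|K^\phi|\le\sin\phi/(2\sin a)$. The values of $s$ concerned fill an interval of length $2\sin a\sin\phi$, and the claim follows again.

Averaging over $\phi$ gives $\|K(t,\cdot)\|_1\le Ck^{-2}$, which is the first bound. For the second we use the Marcinkiewicz–Zygmund inequality for Gauss–Legendre nodes (see [13]): for all polynomials $g$ of degree less than $k$, $\sum w_\alpha|g(t_\alpha)|\le C\|g\|_1$ with $C$ independent of $k$. It suffices to apply it to $K(\cdot,s)=K(s,\cdot)$. □

Proof of Theorem 4.1. We verify condition (a) of Lemma 1.3. Identify functions on the nodes with polynomials of degree less than $k$. This preserves the $L_2$ norm. Let $\Pi_k$ be the orthogonal projection on these polynomials, and let $\mathcal Vz(t)=\int_0^tz$. The Legendre polynomial of degree $k$ vanishes at the nodes, so $I=\Pi_k\mathcal V$.

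Since $\mathcal V$ is compact, $\Pi_k\mathcal V\to\mathcal V$ in operator norm. The operator $1-\mathcal VA$ is invertible. For large $k$, the equation $z-IAz=g$ therefore has a solution with $\|z\|_2\le C\|g\|_2$. Then

$$|z_\alpha|\le|g_\alpha|+|(\mathcal VAz)(t_\alpha)|\le C\max_\beta|g_\beta|.$$

Condition (b) holds by Lemma 4.1. By the same lemma and (5), the transfer of an admissible triple has defect $O(k^{-2})$ in either direction, and its cost is no larger. Lemma 1.3 makes it admissible at an extra cost $O(k^{-2})$. Lemma 1.1 completes the proof. □

Both theorems also provide controls.

**Corollary 4.1.1.** Put $\epsilon=h^{2q/(q+1)}$ in the setting of Theorem 2.1, and $\epsilon=k^{-2}$ in that of Theorem 4.1. Let $u_\alpha$ be the controls of an optimal discrete triple and $\tilde u=\sum w_\alpha p_\alpha u_\alpha$. Then $\|\tilde u-u'\|_1\le C\epsilon$ for some admissible control $u'$ of BP with cost at most $\mu+C\epsilon$. If $\psi-\gamma|u|^2$ is convex for some $\gamma>0$, the optimal control $\hat u$ satisfies

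$$\|\tilde u-\hat u\|_2\le C\sqrt\epsilon .$$

Proof. The control $u'$ was constructed in the proofs of the two theorems. Strong convexity gives $\gamma\|u'-\hat u\|_2^2\le C\epsilon$. Since the controls are bounded, $\|\tilde u-u'\|_2^2\le C\|\tilde u-u'\|_1$. □

**Example.** No choice of nodes gives a uniform order above two. Let $\dot x=u=1$, $x_0=0$, $\varphi=0$ and $\psi=|x-\tau|$ with $\tau\in[0,T]$, and let $X,X_T$ be large intervals. As a function of $\tau$, the value $\mu$ has second derivative $2$. By Lemma 1.1, $\mu_h$ is piecewise linear in $\tau$ with at most $kN$ kinks. So $|\mu_h-\mu|\ge T^2/(8(kN+1)^2)$ for some $\tau$.

## 5. MONOTONE EVOLUTION EQUATIONS

Let $\mathcal A$ be a maximal monotone operator in a real Hilbert space, and let $v_0\in\mathcal Ay_0$. The problem $\dot y+\mathcal Ay\ni0$, $y(0)=y_0$, has a unique Lipschitz solution on $[0,\infty)$, and $|\dot y|\le|v_0|$ [3, Th. 3.1]. The implicit Euler scheme approximates it with order $1/2$ [4]. Lemma 2.1 gives higher orders under the same hypothesis.

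**Theorem 5.1.** For the $k$-point Gauss formula and every $N$ there is a unique $Y\in\mathcal P$ with $Y(0)=y_0$ and $\dot Y_\alpha+\mathcal AY_\alpha\ni0$ at all nodes. With $C$ depending only on $k$,

$$|Y(T)-y(T)|\le C\,|v_0|\,T\,N^{-2k/(2k+1)} .$$

Proof. On cell $j$ the vector $\mathbf Y$ of nodal values must solve $M^{-1}(\mathbf Y-Y(jh)\mathbf 1)+h\mathcal A\mathbf Y\ni0$. The matrix $M^{-1}$ is positive definite in the scalar product with weights $b_\nu(1-c_\nu)/c_\nu$ (cf. [10, Sec. IV.14]). Indeed, if $\deg f\le k$ and $f(0)=0$, then

$$\sum_\nu b_\nu\frac{1-c_\nu}{c_\nu}f(c_\nu)f'(c_\nu)=\int_0^1\frac{1-t}tff'\,dt=\frac12\int_0^1\frac{f^2}{t^2}\,dt .$$

The operator in the inclusion is thus maximal monotone and strongly monotone, so the inclusion has a unique solution. Testing it with $\mathbf Y-y_0\mathbf 1$ gives

$$|Y_\alpha-y_0|\le C(|Y(jh)-y_0|+h|v_0|).$$

In particular $|Y(h)-y_0|\le Ch|v_0|$. One step of the scheme is nonexpansive, because the formula integrates the derivative of the squared distance of two solutions exactly. Hence $|Y_\alpha-y_0|\le C|v_0|(t_\alpha+h)$ at all nodes.

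Extend $y$ by $y_0$ to $s<0$. By monotonicity, the product $\langle\dot Y_\alpha-\dot y(s),Y_\alpha-y(s)\rangle$ is nonpositive for almost all $s>0$, and at most $|v_0||Y_\alpha-y_0|$ for $s<0$. Multiply it by $w_\alpha\rho_\alpha(s)$, with the densities of Lemma 2.1 for $q=2k$. Then sum over $\alpha$ and integrate over the real line.

The term containing only $Y$ is integrated exactly by the formula. The term containing only $y$ equals $\frac12\int(\rho_T-\rho_0)|y|^2$, by (8). The mixed terms are given by (3) with $\xi_\alpha=\int\rho_\alpha y$ and $v_\alpha=\int\rho_\alpha\dot y$, which satisfy its hypotheses by (8). Altogether,

$$\frac12\int\rho_T|Y(T)-y|^2-\frac12\int\rho_0|y_0-y|^2\le C|v_0|^2\sum_\alpha w_\alpha(t_\alpha+h)\,\omega(t_\alpha)^3\le C|v_0|^2\delta^2 .$$

By (7), both $\int\rho_0|y_0-y|^2$ and $\int\rho_T|y(T)-y|^2$ are at most $C|v_0|^2\delta^2$. The assertion follows. □

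**Remark.** The exponent is exact. In the complex plane take $\mathcal Ay=-\mathrm iy/\delta$ and $y_0=\delta$, with $T=1$ and $\delta$ as in Sec. 3. Then $|v_0|=1$, and by (6) the error is at least $c\delta$ for large $N$.

## 6. CONCLUSION

Formulae of higher order do improve the dual method, even for problems with no smoothness. For a fixed degree, the best of the rules considered is the Gauss formula with as many nodes as the degree. Evaluating the dual objective more accurately than this lowers the guaranteed order. Measured by the number of nodes, a single Gauss formula has a better worst-case order than every fixed composite rule. It also needs no condition on the end point, although it leads to dense matrices.

The proofs depend on convexity and on the data being independent of time. The lower bounds concern optimal values and the worst case in the class, so special problems may converge faster. We do not claim that the orders obtained for the control in Corollary 4.1.1 are exact.
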